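# Convergence of Federated Classification with Parsimonious RKHS Functions: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the federated classifier of Peifer and Ribeiro, each agent fits a sparse kernel model and sends only its critical samples to a server. Their main theorem states that the server's solution converges to the centralized one, under an overlap hypothesis and an eigenvalue hypothesis. If the eigenvalue bound is a constant, the theorem has a proof of a few lines, which we give. However, no constant bound can hold for all sample sizes. If the bound may vary with the sample size, we show that the theorem is false. We then prove a corrected theorem for Gaussian kernels: the limiting error tends to zero as the overlap widens. Its proof uses one scalar inequality and a partition of unity, followed by a compactness argument, and needs no eigenvalue hypothesis.

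## I. Introduction

Federated learning builds one model from data held by many agents. The agents observe different parts of the feature space and can transmit little of what they observe. Peifer and Ribeiro [1] address both difficulties with the sparse reproducing kernel Hilbert space (RKHS) representations of [2], [3]. Each agent transmits the samples that have a positive dual variable, and the server trains on their union. The main result, [1, Theorem 2], asserts that the federated and centralized solutions satisfy

$$\lim_{N\to\infty}|\alpha_F(s,w)-\alpha_C(s,w)|=0. \tag{1}$$

The argument occupies five appendices. It uses local strong concavity of the dual, a bound from empirical risk minimization, and the Berry–Esseen theorem. We know of no other proof.

Exchanging critical samples is an older idea. The cascade support vector machine (SVM) [4], the distributed SVM of [5], and constraints consensus [6] all iterate to reach the centralized optimum, since one exchange need not be exact. For disjoint clusters, Hsieh *et al.* [7] compare local and global SVM solutions through the kernel values between clusters and the least eigenvalue of the kernel matrix. Partitions of unity are a standard tool in overlapping domain decomposition [8], and Shin *et al.* [9] quantify the benefit of overlap for constrained quadratic programs. We borrow that tool to localize an observation from [1, Lemma 3]: mutually feasible solutions have equal cost.

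The status of (1) depends on how the eigenvalue $\mu$ in the hypotheses is read. If $\mu$ is a constant, Theorem 1 proves (1) uniformly and without the overlap hypothesis, but the limit statement is then vacuous. If $\mu$ may depend on $N$, Theorem 3 disproves (1). A non-vacuous proof of the statement as printed is therefore impossible. Theorem 2 is our replacement for it. Its conclusion is weaker than (1) in general, and it recovers (1) almost everywhere for nested regions.

Sections II and III set up the learning problem and the federation. Section IV gives the convergence results and Section V the counterexample.

## II. Learning Sparse RKHS Representations

Let $\Omega=\mathcal S\times\mathcal W\subset\mathbb R^p\times\mathbb R$ be a compact set of kernel centers and parameters, with Lebesgue measure $|\Omega|>0$. Integrals and inner products are over $\Omega$ unless stated otherwise. The kernel satisfies $|k|\le1$. Except in Theorem 1 and Remark 1, it is the kernel used in the experiments of [1],

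$$k(x,s;w)=\exp\big(-|x-s|^2/(2w^2)\big),\qquad \mathcal W\subset(0,\infty).$$

Fix $\gamma\ge0$ and $\epsilon<1$, and put

$$b=1-\epsilon,\qquad \tau=\sqrt{2\gamma},\qquad \psi(a)=\tfrac12a^2+\gamma\,\mathbb I[a\ne0].$$

A coefficient function $\alpha$ defines the classifier $f(x)=\langle\alpha,k(x,\cdot)\rangle$. For a nonempty finite training set $\mathcal T=\{(x_n,y_n)\}$ with $y_n=\pm1$, write $\phi_n=y_nk(x_n,\cdot)$. The learning problem, always assumed feasible, is

$$P(\mathcal T)=\min_{\alpha\in L_2}\int\psi(\alpha)\quad\text{s.t.}\quad\langle\alpha,\phi_n\rangle\ge b\ \text{ for all }n. \tag{2}$$

The algorithm of [1] finds an optimal dual variable $\lambda\ge0$. With $\beta=\lambda/|\mathcal T|$, its output satisfies

$$u=\sum_n\beta_n\phi_n,\qquad \alpha=u\,\mathbb I[|u|>\tau],\qquad \langle\alpha,\phi_n\rangle\ge b\ \text{ with equality if }\beta_n>0. \tag{3}$$

This description is due to [2], and Appendix A rederives it for the Gaussian kernel. As in [1], solutions are always taken in this form. Sample $n$ is *critical* if $\beta_n>0$. The *support* of the solution is $\mathcal C=\{\alpha\ne0\}\subset\Omega$.

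We use three consequences of (3). First, $\|\alpha\|_2^2=\langle\alpha,u\rangle=b\|\beta\|_1$, and $\gamma\le\alpha^2/2$ on $\mathcal C$. Hence

$$\sup|u|\le\|\beta\|_1,\qquad P(\mathcal T)\le b\|\beta\|_1\le2P(\mathcal T). \tag{4}$$

Second, at every point of $\Omega$ and for every real $a$,

$$\psi(a)-\psi(\alpha)\ \ge\ u\,(a-\alpha)+\tfrac12(a-u)^2\,\mathbb I[a\ne0]. \tag{5}$$

Indeed, $\psi(\alpha)-u\alpha=\min(0,\gamma-u^2/2)$. On the other hand, $\psi(a)-ua$ equals $0$ if $a=0$ and $\gamma-u^2/2+(a-u)^2/2$ otherwise.

Third, let $(u',\alpha')$ be the solution for a subset $\mathcal T'\subset\mathcal T$. Then $\langle u',\alpha-\alpha'\rangle\ge0$ by (3). Integrating (5) for $(u',\alpha')$ with $a=\alpha$ gives

$$\tfrac12\int_{\mathcal C}(u-u')^2\le P(\mathcal T)-P(\mathcal T'). \tag{6}$$

## III. Federated Learning

There is a fixed number $K$ of agents. Agent $i$ holds a set $\mathcal T_i$ of $N_i$ samples with features in a measurable region $\mathcal X_i$, and $\mathcal X=\bigcup_i\mathcal X_i$. It solves (2) on $\mathcal T_i$ and transmits its critical samples. The server solves (2) on the samples it receives. The centralized learner solves (2) on all $N=\sum_iN_i$ samples.

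We mark these problems by the subscripts $i$, $F$ and $C$. Removing constraints cannot raise the cost, so $P_i\le P_C$ and $P_F\le P_C$.

The hypotheses of [1] are as follows.

**Hypothesis 1.** For a small $\xi\in(0,1)$, we have $k(x,s;w)\le\xi$ whenever $x\in\mathcal X_i\setminus\mathcal X_j$, $s\in\mathcal X_j\setminus\mathcal X_i$ and $w\in\mathcal W$.

**Hypothesis 2.** There is $\mu>0$ such that the matrix $Q_{nm}=|\mathcal T|^{-2}\int_{\mathcal C}\phi_n\phi_m$ satisfies $Q\succeq\mu I$.

In [1, Section V-B], Hypothesis 2 is applied to the agent, server and centralized problems alike.

## IV. Convergence of the Federated Problem

### A. The Statement with a Constant Eigenvalue Bound

**Theorem 1.** *For any kernel with $|k|\le1$, Hypothesis 2 implies*

$$\sup_\Omega|\alpha_F-\alpha_C|\le\frac{3b}{\mu N}.$$

*In particular, (1) follows if $\mu$ does not depend on $N$.*

*Proof.* Hypothesis 2 and the Cauchy–Schwarz inequality give

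$$b\|\beta_C\|_1=\|\alpha_C\|_2^2=N^2\beta_C^\top Q\beta_C\ge\mu N\|\beta_C\|_1^2,$$

so $\|\beta_C\|_1\le b/(\mu N)$. By (4), $b\|\beta_F\|_1\le2P_F\le2P_C\le2b\|\beta_C\|_1$. Therefore $|\alpha_F-\alpha_C|\le\|\beta_F\|_1+\|\beta_C\|_1\le3b/(\mu N)$. ∎

**Remark 1.** The inequality is valid for every $N$, but the limit statement is vacuous, because

$$\mu\le Q_{11}\le|\Omega|/N^2.$$

The original argument has the same defect. It needs the term $\sqrt{M/(\mu N^{3/2})}$ of [1, Theorem 4] to vanish, which requires $\mu N^{3/2}\to\infty$. Theorem 1 needs only $\mu N\to\infty$, and neither condition can hold.

### B. The Corrected Statement

We now drop Hypothesis 2. Fix a constant $c$, depending only on $p$ and $\mathcal W$, such that for all $x,x'$,

$$\int_{\mathbb R^p\times\mathcal W}|s-x|\,k(x,\cdot)\le c,\qquad \int_{\mathbb R^p\times\mathcal W}|k(x,\cdot)-k(x',\cdot)|\le c\,|x-x'|. \tag{7}$$

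It exists because the Gaussian has a finite first moment and an integrable gradient.

Hypothesis 1 says that $\mathcal X_i\setminus\mathcal X_j$ and $\mathcal X_j\setminus\mathcal X_i$ are at distance at least $2R$, where

$$R=(\max\mathcal W)\sqrt{\tfrac12\log(1/\xi)}.$$

Let $h$ be the least number such that, for every $i$, each pooled sample with feature in $\mathcal X_i$ is within distance $h$ of a sample of $\mathcal T_i$ with the same label. Let $A$ be the largest of the suprema of $|\alpha_C|$, $|\alpha_F|$ and the $|\alpha_i|$. By (4), $A\le2P_C/b$.

To take limits we need a sampling model. The next hypothesis is the counterpart of the common distribution and the norm bound assumed in [1, Theorem 4].

**Hypothesis 3.** The set $\mathcal X$ is bounded. Agent $i$ accumulates independent samples from a law $\pi_i$ on $\mathcal X_i\times\{\pm1\}$, and every $N_i\to\infty$. Any two of these laws have the same null sets over their common region. Almost surely, $P_C\le M$ at all sample sizes.

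The last condition holds, for some $M$, whenever a single $\alpha\in L_2$ attains margin $b$ almost surely under every $\pi_i$.

**Theorem 2.** *Let the kernel be Gaussian and let Hypothesis 1 hold.*

*(i) For all training sets,*

$$\tfrac12\int_{\mathcal C_C}(u_F-u_C)^2\ \le\ P_C-P_F\ \le\ \frac{2cAK}{b}\Big(h+\frac{8K}{R}\Big)P_C. \tag{8}$$

*(ii) For every $\eta>0$ there is $\xi_0>0$, depending only on $\eta,M,K,p,\mathcal W,\gamma,\epsilon$, with the following property. If $\xi\le\xi_0$ and Hypothesis 3 holds, then almost surely, for all large $N$,*

$$|\mathcal C_F\triangle\mathcal C_C|\le\eta,\qquad |\alpha_F-\alpha_C|\le\eta\ \text{ outside }\mathcal C_F\triangle\mathcal C_C.$$

*(iii) If Hypothesis 3 holds and the regions are totally ordered by inclusion, then almost surely (1) holds for almost every $(s,w)$.*

*Proof.* See Appendix B. ∎

The idea is to compare both learners with agent $i$ inside $\mathcal X_i$. The server satisfies the agent's critical constraints, so locally it pays at least as much as the agent. The agent nearly satisfies all pooled constraints in its region, so locally it pays nearly as much as the centralized learner. One lemma makes both comparisons precise.

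**Lemma 1.** *Let $(\beta,u,\alpha)$ satisfy (3), let $|\alpha|,|\alpha'|\le A$, and let $\chi:\mathbb R^p\to[0,1]$ be $L$-Lipschitz. Suppose that $v\ge0$ and that $\langle\alpha',\phi_n\rangle\ge b-v$ whenever $\beta_n\chi(x_n)>0$. Then*

$$\int\chi(s)\,[\psi(\alpha)-\psi(\alpha')]\le\|\beta\|_1\,(v+2cAL).$$

*Proof.* By (5), the left side is at most $\sum_n\beta_n\langle\chi\phi_n,\alpha-\alpha'\rangle$. By (7), replacing $\chi(s)$ with $\chi(x_n)$ changes each inner product by at most $2cAL$. If $\beta_n>0$, then $\langle\phi_n,\alpha\rangle=b$, so $\chi(x_n)\langle\phi_n,\alpha-\alpha'\rangle\le v$. ∎

A second lemma turns a small gap in cost into a pointwise estimate.

**Lemma 2.** *For all $\eta,M>0$ there is $\delta>0$, depending only on $\eta,M,p,\mathcal W,\gamma,\epsilon$, with the following property. If $\mathcal T'\subset\mathcal T$, $P(\mathcal T)\le M$ and $P(\mathcal T)-P(\mathcal T')\le\delta$, then $|u-u'|\le\eta$ on $\mathbb R^p\times\mathcal W$ and $|\mathcal C\triangle\mathcal C'|\le\eta$.*

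*Proof.* See Appendix C. ∎

**Remark 2.** The size of $\mathcal X$ and the number of samples do not appear explicitly in (8). For $\gamma=0$, dividing (8) by $P_C$ bounds the squared relative error $\|\alpha_F-\alpha_C\|_2^2/\|\alpha_C\|_2^2$.

## V. A Counterexample

The tolerance in Theorem 2(ii) cannot be set to zero, however small $\xi$ is.

**Theorem 3.** *For every $\gamma\ge0$, $\epsilon<1$ and $\xi\in(0,1)$, there is a federation of two agents in the plane, with Gaussian kernel and $\mathcal S=\mathcal X$, that satisfies Hypotheses 1 and 3 and almost surely has the following properties. At each sample size, Hypothesis 2 holds with some $\mu>0$ for the agent, server and centralized problems. Nevertheless,*

$$\liminf_{N\to\infty}\int|\alpha_F-\alpha_C|>0,$$

*and (1) fails on a set of positive measure.*

*Proof.* See Appendix D. ∎

In the example the agents share three positive clusters, and each also sees one negative cluster of its own. A single negative cluster lowers the margin at the middle positive cluster but leaves it above $b$. Neither agent therefore transmits a sample from the middle cluster. The two negative clusters together push that margin below $b$, and the server has no sample that reveals this.

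## VI. Conclusion

The convergence theorem of [1] is immediate but vacuous with a constant eigenvalue bound, and false with a bound that depends on the sample size. For Gaussian kernels, the gap in cost is bounded by a sampling term and an overlap term. More data removes the first term, and wider overlaps reduce the second. We do not claim that the dependence on $R$ in (8) is sharp.

## Appendix A: Proof of the Optimality Conditions (3)

Here and below we use the fact that a nonzero real analytic function on a connected open set vanishes only on a null set [10].

Minimizing the Lagrangian pointwise gives the dual function

$$g(\beta)=b\|\beta\|_1-\int(u^2/2-\gamma)_+,\qquad\beta\ge0.$$

If $\alpha_0$ is feasible, evaluating the Lagrangian at $2\alpha_0$ gives $g(\beta)\le\int\psi(2\alpha_0)-b\|\beta\|_1$. So $g$ attains its maximum.

For $\tau>0$ the set $\{|u|=\tau\}$ is null, because $u$ is analytic on $\mathbb R^p\times(0,\infty)$ and tends to zero as $|s|\to\infty$. For $\tau=0$ the integrand is smooth. In both cases dominated convergence gives $\partial_ng=b-\langle\alpha,\phi_n\rangle$, with $\alpha=u\,\mathbb I[|u|>\tau]$. The first-order conditions at any maximizer are thus (3).

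Every feasible $\alpha'$ has $\langle u,\alpha'-\alpha\rangle\ge0$, so (5) shows that $\alpha$ is optimal. If $\alpha'$ is also optimal, it must minimize $\psi(a)-ua$ almost everywhere. This forces $\alpha'=\alpha$ almost everywhere. ∎

## Appendix B: Proof of Theorem 2

*(i)* The first inequality is (6).

For the second, consider any open ball of radius $R$ in $\mathbb R^p$. It cannot meet both $\mathcal X_i\setminus\mathcal X_j$ and $\mathcal X_j\setminus\mathcal X_i$. The intersections of the regions with the ball are therefore totally ordered by inclusion, and the largest contains every point of $\mathcal X$ in the ball. Put

$$d_i(s)=\min\{R,\operatorname{dist}(s,\mathcal X\setminus\mathcal X_i)\},\qquad \chi_i=d_i\Big/\sum_jd_j,$$

with $\operatorname{dist}(s,\emptyset)=\infty$. We have just shown that $\sum_jd_j\ge R$ everywhere, and each $d_i$ is $1$-Lipschitz. So $\chi_i$ has Lipschitz constant at most $(K+1)/R\le L:=2K/R$. The $\chi_i$ sum to one, and $\chi_i$ vanishes on $\mathcal X\setminus\mathcal X_i$.

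By (7), $\alpha_i$ has margin at least $b-cAh$ on every pooled sample in $\mathcal X_i$. The server's solution has margin at least $b$ on the critical samples of agent $i$. By (4), $\|\beta_C\|_1$ and $\|\beta_i\|_1$ are at most $2P_C/b$. Two applications of Lemma 1 give

$$\int\chi_i\,[\psi(\alpha_C)-\psi(\alpha_i)]\le\frac{2P_C}{b}\,(cAh+2cAL),$$

$$\int\chi_i\,[\psi(\alpha_i)-\psi(\alpha_F)]\le\frac{2P_C}{b}\,2cAL.$$

Adding these and summing over $i$ proves (8).

*(ii)* For each integer $m\ge1$, cut $\mathcal X_i\times\{\pm1\}$ into finitely many measurable cells, each with one label and diameter at most $1/m$. Almost surely, no agent ever samples a $\pi_i$-null cell, and agent $i$ eventually samples all the others. Hence $h\to0$ almost surely. Since $A\le2M/b$, (8) gives

$$\limsup_{N\to\infty}\,(P_C-P_F)\le\frac{32\,cK^2M^2}{b^2R}.$$

Choose $\xi_0$ so that the right side is less than the $\delta$ of Lemma 2. The claim follows because $|\alpha_F-\alpha_C|\le|u_F-u_C|$ outside $\mathcal C_F\triangle\mathcal C_C$.

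*(iii)* Hypothesis 1 now holds for every $\xi$. So $P_C-P_F\to0$, and $u_F-u_C\to0$ uniformly by Lemma 2.

The costs $P_C$ are nondecreasing and bounded. Lemma 2, applied to the pooled samples at two different times, shows that $u_C$ is uniformly Cauchy. Its limit $u$ is analytic and integrable on $\mathbb R^p\times\mathcal W$, by the first paragraph of Appendix C. If $\tau>0$, the set $\{|u|=\tau\}$ is therefore null, and off this set both $\alpha_F$ and $\alpha_C$ tend to $u\,\mathbb I[|u|>\tau]$. If $\tau=0$, both tend to $u$. ∎

## Appendix C: Proof of Lemma 2

Consider finite sums $U_j=\sum_na_{jn}k(x_{jn},\cdot)$ with $\sum_n|a_{jn}|$ bounded. The Gaussian is holomorphic in $(s,w)$ on $\mathbb C^p\times\{|\arg w|<\pi/4\}$. On compact subsets it is bounded uniformly in $x\in\mathbb R^p$, because $\operatorname{Re}w^{-2}>0$. By Montel's theorem, a subsequence of $U_j$ converges locally uniformly to an analytic function $U$. By Fatou's lemma, $U$ is integrable on $\mathbb R^p\times\mathcal W$.

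This has the following consequence.

$(*)$ *Let $E_j$ be subsets of one bounded part of $\mathbb R^p\times\mathcal W$, with $\inf_j|E_j|>0$. If $\int_{E_j}(U_j-t)^2\to0$ for a constant $t$, then $t=0$ and $U=0$.*

Indeed, $\int_{E_j}(U-t)^2\to0$ along the subsequence. If $U\not\equiv t$, the set $\{U=t\}$ is null. Then for some $\theta>0$ we have $|U-t|\ge\theta$ on at least half of each $E_j$, a contradiction. So $U\equiv t$, and integrability gives $t=0$.

Now take any sequence of pairs $\mathcal T_j'\subset\mathcal T_j$ with costs at most $M$ and cost gaps tending to zero. The sets of centers may vary with $j$. It suffices to show that $\eta_j=\sup|u_j-u_j'|$ and $|\mathcal C_j\triangle\mathcal C_j'|$ tend to zero. Put $B=2M/b$.

Suppose that $|u_j-u_j'|(s_j,w_j)\ge\eta>0$ along a subsequence. Translate the data and the centers so that $s_j=0$. By (4), some feature $x$ in $\mathcal T_j$ has $k(x,0;w_j)\ge\eta/(2B)$, so $|x|$ is bounded independently of $j$. We can thus choose $r$, independent of $j$, with $B\int_{|s|>r}k(x,\cdot)\le b/2$. Let $E_j=\mathcal C_j\cap\{|s|\le r\}$. The constraint at $x$ gives

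$$b\le\int|\alpha_j|\,k(x,\cdot)\le B|E_j|+b/2,$$

so $|E_j|\ge b/(2B)$. By (6) and $(*)$, a further subsequence of $u_j-u_j'$ tends to zero locally uniformly. This contradiction shows that $\eta_j\to0$.

If $\tau=0$, both supports have full measure in $\Omega$, and we are done. Let $\tau>0$. On $\mathcal C_j\triangle\mathcal C_j'$ we have $\big||u_j|-\tau\big|\le\eta_j$.

Tile $\mathbb R^p\times\mathcal W$ by cells of the form (unit cube) $\times\,\mathcal W$. By Gaussian decay and (4), the suprema of $|u_j|$ over the cells have a sum bounded independently of $j$. Once $\eta_j\le\tau/2$, the set $\mathcal C_j\triangle\mathcal C_j'$ therefore meets a bounded number of cells.

Suppose its measure does not tend to zero. Then along a subsequence, for a fixed $t\in\{\tau,-\tau\}$, some cell contains a set of measure bounded below on which $|u_j-t|\le\eta_j$. Translating that cell to the origin contradicts $(*)$. ∎

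## Appendix D: Proof of Theorem 3

*Step 1: five points.* Give the label $+1$ to $z=(0,0)$ and $o_\pm=(0,\pm\theta)$. Give the label $-1$ to $a_1=(-D,0)$ and $a_2=(D,0)$. Let $G(x,x')=e^{-|x-x'|^2}$. For a nonempty subset $J$ of these points, the hard-margin SVM is determined by

$$f_J=\sum_{x\in J}\nu_xy_xG(x,\cdot),\qquad \nu_x\ge0,\qquad y_xf_J(x)\ge1\ \text{ with equality if }\nu_x>0. \tag{9}$$

These conditions have exactly one solution $\nu$, since they characterize the maximum of a strictly concave quadratic on the nonnegative orthant.

Put $q=e^{-\theta^2}$ and $r=e^{-D^2}$. Let $J$ consist of $o_\pm$ and $m\in\{1,2\}$ of the negative points. Give weight $\nu$ to each of $o_\pm$ and weight $\sigma_m/(mr)$ to each negative point. All constraints are tight when

$$\nu(1+q^4)-\sigma_mq=1,\qquad \kappa_m\sigma_m/r-2\nu rq=1,$$

where $\kappa_1=1$ and $\kappa_2=(1+r^4)/2$. Solving gives

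$$\sigma_m=\frac{r(1+q^4+2rq)}{\kappa_m(1+q^4)-2r^2q^2},\qquad F_m:=f_J(z)=2\nu q-\sigma_m=\frac{2q-\sigma_m(1-q^2)^2}{1+q^4}.$$

Since $\kappa_1>\kappa_2>r^2$ and $1+q^4\ge2q^2$, we have $0<\sigma_1<\sigma_2$. So all weights are positive, (9) holds, and $F_1>F_2$.

At $q=1/2$, both $F_m$ are less than $1$. At $q=3/4$, both tend to $384/337>1$ as $r\to0$. Fix $D$ so large that both exceed $1$ at $q=3/4$ and $e^{-2D^2}\le\xi$. By continuity, some $q\in(1/2,3/4)$ gives $F_1+F_2=2$. Fix the corresponding $\theta$. Then

$$F_1>1>F_2. \tag{10}$$

In particular, adding $z$ to $\{o_+,o_-,a_i\}$ leaves the SVM unchanged, with $\nu_z=0$.

*Step 2: the federation.* For small $t>0$, let

$$\mathcal X=\mathcal S=[-1/t,1/t]^2,\qquad \mathcal W=[\tfrac12-t,\tfrac12].$$

Let $\mathcal X_1$ be the part of $\mathcal X$ with first coordinate at most $D/2$, and $\mathcal X_2$ the part with first coordinate at least $-D/2$. Hypothesis 1 holds because $e^{-2D^2}\le\xi$.

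Replace each of the five points by a disc of radius $t$ with the same label. Agent $i$ samples uniformly from the four discs in $\mathcal X_i$, which are centered at $z$, $o_\pm$ and $a_i$. The two laws agree on the overlap.

Say that a training set has *type $J$* if it lies in the discs centered at the points of $J$ and meets each of them. For such a set, let $\hat\nu_x$ be $\pi t/(4b)$ times the sum of the $\beta_n$ in the disc at $x$. We claim that as $t\to0$,

$$\hat\nu\to\nu,\qquad f/b\to f_J\ \text{ uniformly on bounded sets}, \tag{11}$$

uniformly over all training sets of type $J$, of any size, and over their dual solutions.

Evaluating the Gaussian integral gives, uniformly for bounded $x,x'$,

$$\langle k(x,\cdot),k(x',\cdot)\rangle=\frac{\pi t}{4}\big(G(x,x')+o(1)\big).$$

Let $\nu^0$ solve (9) for all five points. For small $t$, the function $\frac{8b}{\pi t}\sum_x\nu^0_xy_xk(x,\cdot)$ has margin at least $b$ on all five discs. Its cost is $O(1/t)$, since $|\Omega|=4/t$. This verifies Hypothesis 3 for each fixed small $t$. By (4), it also shows that $\hat\nu$ stays bounded as $t\to0$.

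Since $|\alpha-u|\le\tau$ and $\int k(x,\cdot)=O(t)$, we obtain

$$f/b=\sum_{x\in J}\hat\nu_xy_xG(x,\cdot)+o(1)$$

uniformly on bounded sets. Each disc of $J$ contains a sample, and a disc with $\hat\nu_x>0$ contains a sample of margin exactly $b$. So along any sequence of training sets with $t\to0$, every limit point of $\hat\nu$ satisfies (9). Uniqueness in (9) proves (11).

*Step 3: failure of convergence.* Fix $t$ small enough. Almost surely, from some time on, agent $i$ has a training set of type $\{z,o_+,o_-,a_i\}$. By (10) and (11), its margin exceeds $b$ throughout the disc at $z$, so it transmits no sample from that disc. It transmits at least one sample from each of its other three discs, since $\hat\nu_x>0$ there.

The server's training set therefore has type $\{o_+,o_-,a_1,a_2\}$. By (11), $f_F\le b(1+F_2)/2$ on the disc at $z$. But $f_C\ge b$ at every sample in that disc. Since $k\le1$, for all large $N$,

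$$\int|\alpha_F-\alpha_C|\ge\frac{b(1-F_2)}{2}>0.$$

By (4), the integrand is bounded uniformly in $N$. The bounded convergence theorem shows that it cannot tend to zero almost everywhere.

It remains to check Hypothesis 2. The features are almost surely distinct, and Gaussians with distinct centers are linearly independent. A nontrivial combination of the $\phi_n$ is thus a nonzero analytic function, so it vanishes only on a null set. Each support $\mathcal C$ has positive measure because $b>0$. Hence $Q\succ0$ for every problem at every sample size. ∎

## References

[1] M. Peifer and A. Ribeiro, "Federated classification using parsimonious functions in reproducing kernel Hilbert spaces," arXiv:2009.03768, 2020.

[2] M. Peifer, L. F. O. Chamon, S. Paternain, and A. Ribeiro, "Sparse multiresolution representations with adaptive kernels," *IEEE Trans. Signal Process.*, vol. 68, 2020; arXiv:1905.02797.

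[3] L. F. O. Chamon, Y. C. Eldar, and A. Ribeiro, "Functional nonlinear sparse models," *IEEE Trans. Signal Process.*, vol. 68, 2020; arXiv:1811.00577.

[4] H. P. Graf, E. Cosatto, L. Bottou, I. Durdanovic, and V. Vapnik, "Parallel support vector machines: The cascade SVM," in *Advances in Neural Information Processing Systems 17*, 2004.

[5] C. Caragea, D. Caragea, and V. Honavar, "Learning support vector machines from distributed data sources," in *Proc. AAAI*, 2005, pp. 1602–1603.

[6] G. Notarstefano and F. Bullo, "Distributed abstract optimization via constraints consensus: Theory and applications," arXiv:0910.5816, 2009.

[7] C.-J. Hsieh, S. Si, and I. S. Dhillon, "A divide-and-conquer solver for kernel support vector machines," arXiv:1311.0914, 2013.

[8] A. Toselli and O. Widlund, *Domain Decomposition Methods: Algorithms and Theory*. Springer, 2005.

[9] S. Shin, M. Anitescu, and V. M. Zavala, "Overlapping Schwarz decomposition for constrained quadratic programs," arXiv:2003.07502, 2020.

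[10] B. S. Mityagin, "The zero set of a real analytic function," *Math. Notes*, vol. 107, no. 3, pp. 529–530, 2020.
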